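# Identifying Latent Dynamics Without Gaussian Noise: A Sharp Condition for Nonlinear Interventional State Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A state-space model fitted to neural recordings can be read as a mechanism only if its latent variables are identifiable. Tolle et al. (2026) proved that nonlinear interventional state-space models (iSSMs) are identifiable up to an affine map, which hard interventions reduce to permutation, scaling, and shift. Their affine step needs Gaussian process noise and differentiable emissions and dynamics. We determine exactly which noise densities of full support can replace the Gaussian. We prove three results. (i) For emissions that are homeomorphisms onto a common image, affine identifiability holds for all non-degenerate dynamics **if and only if there is no open set on which the density is exponential along two independent directions**. The density is unknown and needs no smoothness, symmetry, moments, or independent coordinates. (ii) If the dynamics have dense range on the visited states, every density and every injective Borel emission is allowed. (iii) Hard interventions can be replaced by arbitrary changes of gain, under a necessary and sufficient condition on the design. Among noises with independent, fully supported coordinates, the exceptions are those in which at least two marginal densities have an exponential piece, such as Laplace noise.

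## 1 Introduction

Perturbation experiments let neuroscientists test how a circuit computes. A common analysis fits a state-space model, in which a few latent variables evolve in time and produce the recordings through an emission map. The analysis supports a mechanistic claim only if all models that fit the data agree on those variables.

Nejatbakhsh and Wang (2025) obtained such a guarantee for iSSMs with linear dynamics. Tolle et al. (2026) extended it to nonlinear dynamics and smooth injective emissions. They first show that equivalent models differ by an affine map, and then use hard interventions to make that map diagonal up to permutation.

Their second step allows general noise, but the first does not. It uses the fact that the mixed second derivative of a Gaussian log-transition density is independent of the next state. Neural fluctuations may be skewed, heavy-tailed, or bounded. Even when the true noise is Gaussian, the theorem does not exclude a competing model with other noise and different latents.

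In this work, we classify the fully supported noise densities for which the affine step is valid. Some condition is needed: a saturating recurrent network with Laplace noise is not identifiable under any bounded stimulation protocol. The cause is a region where the density is exponential along a plane, and we show that this is the only obstruction. The proofs take no derivatives of the emission or the dynamics. We then extend the interventional step to partial silencing and other changes of gain.

## 2 Related Work

**Identifiability without interventions.** For Gaussian transitions, affine identifiability is known under piecewise-linear emissions (Balsells-Rodas et al., 2024), for bijective dynamics (González Laiz et al., 2025), and under smooth injective emissions with a locally invertible transition (Tolle et al., 2026, Theorem 2). The closest later result is due to Gao and Sick (2026). They treat continuous dynamics and emissions that are homeomorphisms onto a common image, when both models have Gaussian scale-mixture noise with variances bounded above and below. Their argument matches the peaks and curvatures of the two densities and continues analytically. They also allow state-dependent visibility, which we do not. Klindt et al. (2021) and Zimmermann et al. (2021) use isometry theorems to identify latents whose increments have a prescribed shape. Yao et al. (2022) obtain component-wise identifiability from conditionally independent coordinates and a variability condition on smooth densities.

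**Identifiability with interventions.** Saengkyongam et al. (2024) identify latents up to an affine map when observed actions shift them linearly. They require an analytic noise density with non-vanishing characteristic function, and differentiable Lipschitz mixing. In our setting the shift is an unknown function of the latent past. Lippe et al. (2022) require known targets. The iSSM results above allow unknown targets but assume hard interventions. Our interventional step adapts the comparison of regimes in Tolle et al. (2026, Theorem 3).

**Tools from statistics and metric geometry.** The comparison of location families with a common, unrestricted parameter goes back to Boll and to Torgersen (1972). Here the parameter is restricted and is transformed by an unknown map. We control that map through an isometry lemma. Mankiewicz (1972) proved its analogue for norms, and Kivioja and Le Donne (2017) proved it for globally defined isometries. Our proof of the local form combines the reflection argument of Väisälä (2003), localized as in Hatori (2009), with a doubling inequality of Burago (1992). Our counterexamples use the measure-preserving twists familiar from Hyvärinen and Pajunen (1999).

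The main new results are the sufficient condition in Theorem 3 and the resulting classification in Corollary 5.

## 3 Methods

### 3.1 Interventional State Space Models with General Noise

For latents $x_t\in\mathbb R^D$, observations $y_t\in\mathbb R^N$, and observed inputs $u_t$, we consider

$$y_t\sim P(y_t\mid f(x_t)),\tag{1}$$

$$x_{t+1}=s_t+\varepsilon_t,\qquad s_t=a(u_t)\odot g(x_t)+b(u_t),\tag{2}$$

over $T\ge2$ time points. The maps $f$ and $g$ are Borel, and $a$ and $b$ are arbitrary maps into $\mathbb R^D$. The noises $\varepsilon_t$ are i.i.d. and independent of $x_1$, whose law is arbitrary. The observations are conditionally independent given the latents.

We call $s_t$ the *drive* and $a_j(u)$ the *gain* of coordinate $j$. The model of Tolle et al. (2026) has $b(u)=Bu$, $a_j(u)=\mathbb I\{(Bu)_j=0\}$, and Gaussian noise.

An *experiment* is a fixed input sequence; random exogenous inputs are conditioned on. Two models are *equivalent* if they share the kernel in (1) and give the same law of $y_{1:T}$ in every experiment of a given collection. Hats mark the second model. All its other components may differ, including the latent dimension and the noise law.

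The *drive set* $\mathcal S$ is the closure of the union of the supports of the $s_t$, over all experiments and all $t<T$. We write $B_\delta$ for the open Euclidean ball of radius $\delta$ about the origin.

### 3.2 Theoretical Results

We keep the three steps of the iSSM argument: (1) remove the observation noise, (2) identify the latents up to an affine map, and (3) restrict that map using interventions. Step 1 is taken from earlier work, and its assumption is in force throughout.

**Assumption 1 (Bounded completeness).** The only finite signed measure $\mu$ on $\mathbb R^N$ with $\int P(y_t\in E\mid z)\,d\mu(z)=0$ for all measurable $E$ is $\mu=0$.

**Proposition 1 (Nejatbakhsh and Wang, 2025; Tolle et al., 2026, Proposition 1).** *Under Assumption 1, the law of $y_{1:T}$ determines the law of the noiseless signals $\bar y_{1:T}$, where $\bar y_t=f(x_t)$.*

For injective emissions we can therefore realize two equivalent models on one probability space, with $f(x_t)=\hat f(\hat x_t)$. Step 2 begins with the drive, which can be identified for every noise density.

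**Theorem 2 (Identifiability of the drive).** *Consider two equivalent models, each satisfying the following conditions.*

- **(A1) Emission and noise.** *The emission is injective, and the process noise has a Lebesgue density, denoted by $p$ and $\hat p$ respectively.*
- **(A2) Non-degeneracy.** *The drive set has nonempty interior.*

*Then $\hat D=D$, and $\hat s_t=h(s_t)$ almost surely for a homeomorphism $h:\mathcal S\to\hat{\mathcal S}$. On each connected open subset of $\mathcal S$, $h$ is the restriction of an invertible affine map.*

Whether the state is also identified depends on how the density looks through the set of attainable drives.

**Definition 1 (Window).** A *window* is a nonempty connected open set $V$ such that $V+B_\delta\subseteq\mathcal S$ for some $\delta>0$, and $\int_{x-V}p>0$ for every $x\in\mathbb R^D$.

The second requirement is automatic if $p$ has full support or if $V=\mathbb R^D$.

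**Definition 2 (Flatness).** For a nonempty open set $W$, let $E(W)$ be the linear space of vectors $e$ for which there is a constant $\lambda\in\mathbb R$ with $\partial_ep=\lambda p$ on $W$, in the sense of distributions. The density is *flat on $W$* if $\dim E(W)\ge2$.

On a ball, flatness means that after a rotation $p(z)=\exp(\lambda z_1)\,q(z_3,\dots,z_D)$ almost everywhere.

**Theorem 3 (Affine identifiability).** *Consider two equivalent models satisfying (A1) and (A2). Suppose the first has a window $V$ for which one of the following holds.*

- **(N1) Borel emissions.** *For all $x\ne x'$, the functions $p(x-\cdot)$ and $p(x'-\cdot)$ are not proportional as elements of $L^1(V)$.*
- **(N2) Continuous emissions.** *The maps $f$ and $\hat f$ are homeomorphisms onto a common image, and $p$ is flat on none of the sets $x-V$, $x\in\mathbb R^D$.*

*Then there are an invertible matrix $M$ and vectors $c,c_0$ such that $f(x)=\hat f(Mx+c)$ for almost every $x$, and*

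$$\hat x_t=Mx_t+c\ \text{ a.s. for }t\ge2,\qquad \hat s_t=Ms_t+c_0\ \text{ a.s.},\qquad \hat\varepsilon_t\overset d=M\varepsilon_t+c-c_0 .$$

*If $f$ and $\hat f$ are continuous, these conclusions hold for every $x$ and also for $t=1$.*

No condition is placed on the shape of $\hat p$. The common image in (N2) is what makes $\hat f^{-1}\circ f$ a map on all of $\mathbb R^D$. It is assumed by Gao and Sick (2026) and is used in the proof of Tolle et al. (2026).

Flatness is a real obstruction.

**Theorem 4 (Flat noise prevents identification).** *Suppose that $p$ is flat on $x_0-(\mathcal S+B_\delta)$ for some $x_0$ and some $\delta>0$. Then there is a $C^\infty$ diffeomorphism $\psi$ of $\mathbb R^D$ such that $\hat x_t=\psi(x_t)$ defines an equivalent model, with $\hat f=f\circ\psi^{-1}$, $\hat g=g\circ\psi^{-1}$, and the same $a$, $b$, and $p$. The map $\psi$ is neither affine nor coordinate-wise up to permutation.*

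**Corollary 5 (Classification of noise densities).** *For a density $p$ with full support, the following are equivalent.*

1. *$p$ is flat on no nonempty open set.*
2. *The map $\hat f^{-1}\circ f$ is affine whenever two equivalent models satisfy (A1) and (A2), their emissions are homeomorphisms onto a common image, and the first has noise density $p$.*

*If the first statement fails, the second fails already for two models that both have noise density $p$, smooth emissions, and smooth transitions with everywhere invertible Jacobians.*

For Step 3, let $\mathcal U$ be the set of inputs used in the experiments. The *gain profile* of coordinate $j$ is the function $a_j:\mathcal U\to\mathbb R$. Coordinates whose profiles are nonzero multiples of each other form a *block*.

**Theorem 6 (Block identifiability under changes of gain).** *Suppose two equivalent models satisfy $\hat x_t=Mx_t+c$ almost surely for $t\ge2$, with $M$ invertible. Assume the following.*

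- **(B1) Dynamics.** *The maps $g$ and $\hat g$ are continuous, the range of $g$ lies in no affine hyperplane, and no profile $a_j$ is identically zero.*
- **(B2) State support.** *Each $u\in\mathcal U$ is applied, in some experiment, at a time $t\ge2$ at which $x_t$ has full support. The time $t=1$ is also allowed if the affine relation holds there.*

*Then $M$ is block diagonal up to a permutation of its rows. Conversely, every invertible block-diagonal $M$ and every $c$ arise from an equivalent model.*

**Corollary 7 (Permutation, scaling, and shift identifiability).** *Under the conditions of Theorem 3 together with (B1) and (B2), the latents are identifiable up to permutation, scaling, and shift if and only if no two gain profiles are proportional.*

For hard interventions the profiles are binary, and this is the unordered pairs condition used by Tolle et al. (2026). We need neither hardness nor an intervention-free regime. Proofs are in Appendix A.

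## 4 Results

We now check the conditions for common noise families, dynamics, and stimulation protocols.

### 4.1 Identifying dynamics under common noise families

**Proposition 8.**

1. *If $\mathcal S=\mathbb R^D$, then every density satisfies (N1) with $V=\mathbb R^D$.*
2. *If $p$ is real-analytic on $\mathbb R^D$, or positive and strictly log-concave, then (N1) holds for every window.*
3. *A fully supported product density $p=\prod_jp_j$ is flat on no open set if and only if at most one factor $p_j$ has the form $C\exp(\lambda z_j)$ on some interval, with $\lambda=0$ allowed.*

The second part covers Student, Cauchy, and logistic noise. It also covers every law convolved with a non-degenerate Gaussian, and hence the scale mixtures of Gao and Sick (2026).

It recovers Theorem 2 of Tolle et al. (2026) as well. In their setting, an intervention-free transition starts from a fully supported state, and an invertible Jacobian at one point gives (A2) by the inverse function theorem. Their conclusion thus remains valid against competing models with any noise density.

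The third part shows why continuity appears in (N2). With one Laplace coordinate and Gaussian noise in the others, (N2) applies. But if $\mathcal S$ is bounded, any Borel bijection of a distant positive interval of the Laplace coordinate that preserves the exponential measure there preserves every transition law. Identification within the class of Borel emissions then fails.

### 4.2 Saturating and leaky recurrent networks

Let $D\ge2$ and $p(z)\propto\exp(-\sum_j|z_j|)$. This density is flat on the positive orthant, which contains a translate of every bounded set. By Theorem 4, the network $g(x)=A\tanh(x)$ is not affinely identifiable under any protocol with bounded $a$ and $b$. This holds even if the noise law is known and the unordered pairs condition is satisfied.

Adding a leak term changes the answer. For $\gamma\ne0$, the map $g(x)=\gamma x+A\tanh(x)$ is onto, because $x\mapsto(s-A\tanh x)/\gamma$ has a fixed point for every $s$ by Brouwer's theorem. One intervention-free transition from a fully supported state then gives $\mathcal S=\mathbb R^D$. The leaky network is therefore affinely identifiable for every noise density, including Laplace and uniform noise.

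### 4.3 Designing interventions

**Amplitudes.** Varying the amplitude enlarges the available windows. Suppose that $g$ is continuous, its range contains a ball, and (B2) holds. Suppose also that each coordinate is clamped on its own, with amplitudes dense in $\mathbb R$ and no input to the other coordinates.

For fully supported noise there is then a window $\bigcup_j(Q+\mathbb Re_j)$, where $Q$ is a small open cube and the $e_j$ are the coordinate vectors. Every fully supported product density satisfies (N1) on this window. Indeed, integrating a proportionality relation on $Q+\mathbb Re_j$ over the other coordinates gives $p_j(x_j-\cdot)\propto p_j(x_j'-\cdot)$ on $\mathbb R$, so $x_j=x_j'$. Unbounded amplitudes thus identify the saturating Laplace network when $A$ is invertible, whereas bounded ones cannot.

**Gains.** Separating $D$ binary profiles takes at least $\log_2D$ hard interventions besides the control regime. By Corollary 7, a single intervention besides the control regime suffices if its $D$ gains are distinct.

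## 5 Discussion

We have characterized the fully supported noise densities under which nonlinear iSSMs are affinely identifiable, and extended the interventional refinement to changes of gain.

**Implications for neuroscience.** Under the conditions of Theorem 3, the noise density can be learned along with the dynamics without weakening the guarantee. Stimulation also need not sever a latent from its past. For the partially hard interventions simulated by Tolle et al. (2026, Appendix J), the unordered pairs condition suffices at every nonzero hardness, provided the fitted class includes the gains and the input-dependent noise (Remark 1).

**Limitations.** The results are population statements. They assume a known observation kernel and a process noise density. Corollary 5 is exact over the class of all non-degenerate dynamics. For one fixed drive set, Theorems 3 and 4 can leave a gap, since the first uses a window inside $\mathcal S$ and the second a neighborhood of $\mathcal S$.

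Condition (A2) cannot simply be dropped. If $\mathcal S\subseteq\mathbb Z^D$, the map $\psi_j(x)=x_j+\frac1{10}\sin 2\pi x_j$ satisfies $\psi(s+\varepsilon)=s+\psi(\varepsilon)$ on $\mathcal S$, and so gives an equivalent model with another noise density.

## References

- Balsells-Rodas, C., Wang, Y., and Li, Y. (2024). On the identifiability of switching dynamical systems. *ICML*.
- Burago, D. (1992). Periodic metrics. *Advances in Soviet Mathematics* 9.
- Gao, S., and Sick, B. (2026). Visibility patterns as a source of identifiability in causal representation learning. arXiv:2612.37461.
- González Laiz, R., Schmidt, T., and Schneider, S. (2025). Self-supervised contrastive learning performs non-linear system identification. *ICLR*. arXiv:2410.14673.
- Grinberg, V. S., and Sevast'yanov, S. V. (1980). Value of the Steinitz constant. *Functional Analysis and Its Applications* 14.
- Hatori, O. (2009). A local Mazur–Ulam theorem. arXiv:0905.1050.
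- Hyvärinen, A., and Pajunen, P. (1999). Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12.
- Kivioja, V., and Le Donne, E. (2017). Isometries of nilpotent metric groups. *Journal de l'École polytechnique* 4. arXiv:1601.08172.
- Klindt, D., et al. (2021). Towards nonlinear disentanglement in natural data with temporal sparse coding. *ICLR*.
- Lippe, P., et al. (2022). CITRIS: Causal identifiability from temporal intervened sequences. *ICML*.
- Mankiewicz, P. (1972). On extension of isometries in normed linear spaces. *Bulletin de l'Académie Polonaise des Sciences* 20.
- Nejatbakhsh, A., and Wang, Y. (2025). Identifying neural dynamics using interventional state space models. *ICML*.
- Saengkyongam, S., Rosenfeld, E., Ravikumar, P., Pfister, N., and Peters, J. (2024). Identifying representations for intervention extrapolation. *ICLR*. arXiv:2310.04295.
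- Tolle, H. M., Balsells-Rodas, C., Wang, Y., Mediano, P. A. M., and Nejatbakhsh, A. (2026). Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113.
- Torgersen, E. N. (1972). Comparison of translation experiments. *Annals of Mathematical Statistics* 43.
- Väisälä, J. (2003). A proof of the Mazur–Ulam theorem. *American Mathematical Monthly* 110.
- Yao, W., Chen, G., and Zhang, K. (2022). Temporally disentangled representation learning. *NeurIPS*.
- Zimmermann, R. S., et al. (2021). Contrastive learning inverts the data generating process. *ICML*.

## A Identifiability Proofs

### A.1 Setup and Step 1

Write $P_s$ and $\hat P_s$ for the laws of $s+\varepsilon_t$ and $s+\hat\varepsilon_t$, and $f_\#$ for push-forward by $f$. We repeatedly use that a probability law on $\mathbb R^D$ has no nonzero period. We also use five classical results.

- **Lusin–Souslin.** An injective Borel map between Borel subsets of Euclidean spaces maps Borel sets to Borel sets. In particular, it has a Borel inverse on its image, and its push-forward preserves total variation distances.
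- **Invariance of domain.** A continuous injection from a nonempty open subset of $\mathbb R^D$ into $\mathbb R^{D'}$ exists only if $D\le D'$. If $D=D'$, it is an open map.
- **Borsuk–Ulam.** Every continuous odd map from the unit sphere of $\mathbb R^{D+1}$ to $\mathbb R^D$ has a zero.
- **Steinitz lemma** (Grinberg and Sevast'yanov, 1980). Finitely many vectors in $\mathbb R^D$ of norm at most $R$ that sum to zero can be ordered so that all partial sums have norm at most $DR$.
- **Poincaré recurrence.** If a Borel map $\varphi$ preserves a probability measure on $\mathbb R^D$, then $\liminf_n|\varphi^n(x)-x|=0$ for almost every $x$ under that measure.

By Proposition 1, in each experiment both models give the same law to $\bar y_{1:T}$. We realize them jointly by setting $x_t=f^{-1}(\bar y_t)$ and $\hat x_t=\hat f^{-1}(\bar y_t)$.

### A.2 Step 2a: Identification of the drive

**Lemma 9.** *Let $d$ and $\hat d$ be translation-invariant metrics on $\mathbb R^D$ that induce the usual topology. Let $U$ be nonempty, open, and connected, and let $h:U\to\mathbb R^D$ satisfy $\hat d(h(x),h(y))=d(x,y)$. Then $h$ is the restriction of an invertible affine map.*

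*Proof.* For $\eta>0$, let $C_\eta$ be the connected component of $0$ in $\{v:d(0,v)<\eta\}$. It is open, path-connected, and symmetric. Its radius $\rho_\eta=\sup_{v\in C_\eta}|v|$ tends to $0$ with $\eta$, and we consider only $\eta$ for which it is finite.

Let $N_\eta(v)$ be the least $n\ge0$ such that $v$ is a sum of $n$ elements of $C_\eta$. The function $N_\eta$ is even, subadditive, and bounded on bounded sets, and $|v|\le\rho_\eta N_\eta(v)$.

**Doubling.** We claim that

$$2N_\eta(v)\le N_\eta(2v)+2(D+1).\tag{3}$$

Let $v\neq0$ and $n=N_\eta(2v)$. Choose a path $\gamma:[0,n]\to\mathbb R^D$ from $0$ to $2v$ with $\gamma(t)-\gamma(l)\in C_\eta$ for $t\in[l,l+1]$ and $l=0,\dots,n-1$. For a unit vector $\zeta\in\mathbb R^{D+1}$, put

$$t_0=0,\qquad t_i=n(\zeta_1^2+\dots+\zeta_i^2),\qquad \Delta_i=\gamma(t_i)-\gamma(t_{i-1}).$$

The map $\zeta\mapsto\sum_i\operatorname{sign}(\zeta_i)\Delta_i$ is odd. It is continuous because $\Delta_i=0$ when $\zeta_i=0$, so it has a zero by Borsuk–Ulam. At that zero, the $\Delta_i$ with $\zeta_i>0$ sum to $v$, and so do those with $\zeta_i<0$. Moreover $N_\eta(\Delta_i)\le\lfloor t_i\rfloor-\lfloor t_{i-1}\rfloor+2$. Summing over $i$ gives (3).

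**Isometries do not increase $N_\eta$.** Let $L$ be open and let $K\subset L$ be compact and convex. Take $\eta$ so small that every point within Euclidean distance $(2D+1)\rho_\eta$ of $K$ lies in $L$. We claim that every $d$-isometric map $k:L\to\mathbb R^D$ satisfies

$$N_\eta(k(y)-k(x))\le N_\eta(y-x)\qquad(x,y\in K).\tag{4}$$

Let $x\ne y$, and write $y-x=v_1+\dots+v_n$ with $v_i\in C_\eta$ and $n=N_\eta(y-x)$. Apply the Steinitz lemma to the vectors $v_i-(y-x)/n$, which have norm at most $2\rho_\eta$. After reordering, each point $x_j=x+v_1+\dots+v_j$ is within $2D\rho_\eta$ of the segment $[x,y]$. Hence $x_j+C_\eta\subset L$.

The set $k(x_j+C_\eta)-k(x_j)$ is connected, contains $0$, and lies in $\{d(0,\cdot)<\eta\}$. It is therefore contained in $C_\eta$. Thus $k(x_{j+1})-k(x_j)\in C_\eta$ for every $j<n$, which proves (4).

**Midpoints.** The map $h$ is continuous and injective, so $h(U)$ is open. Fix $x^*\in U$. Choose $r>0$ such that the $d$-ball of radius $2r$ about $x^*$ lies in $U$, and the $\hat d$-ball of radius $2r$ about $h(x^*)$ lies in $h(U)$. Let $K$ be a closed Euclidean ball about $x^*$ inside the open $d$-ball of radius $r/2$.

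Take points $\alpha,\beta$ with midpoint $z$. If they are close enough to $x^*$, then $K$ contains $\alpha$, $\beta$, and the set $O=\{x:d(x,\alpha)=d(z,\alpha)\}$. Define

$$L=\{x:\ d(x,\alpha)<r,\ d(x,\beta)<r\},$$

and define $\hat L$ in the same way from $\hat d$, $h(\alpha)$, and $h(\beta)$. The triangle inequality gives $K\subset L\subset U$ and $\hat L\subset h(U)$. Hence $h(L)=\hat L$.

Let $G$ be the group of $d$-isometric bijections of $L$ that preserve the set $\{\alpha,\beta\}$. Point reflections are isometries of every translation-invariant metric. So $G$ contains $\sigma(x)=\alpha+\beta-x$, and it contains $\tau=h^{-1}\hat\sigma h$, where $\hat\sigma(x)=h(\alpha)+h(\beta)-x$.

Since $d(z,\alpha)=d(z,\beta)$, the orbit $Gz$ lies in $O\subset K$. Therefore $\Lambda_\eta=\sup_{k\in G}N_\eta(k(z)-z)$ is finite. For $k\in G$, put $k'=k^{-1}\sigma k\in G$. Then $k(k'(z))-k(z)=2(z-k(z))$. For all small $\eta$, (3) and (4) give

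$$2N_\eta(k(z)-z)\le N_\eta(k'(z)-z)+2(D+1)\le\Lambda_\eta+2(D+1).$$

Taking the supremum over $k$ yields $\Lambda_\eta\le2(D+1)$. Hence $|\tau(z)-z|\le2(D+1)\rho_\eta$, and letting $\eta\to0$ gives $\tau(z)=z$. This says that $h(z)=(h(\alpha)+h(\beta))/2$.

A continuous map that preserves midpoints on a ball is affine there. So $h$ is locally affine, and it is affine on $U$ by connectedness. Its linear part is invertible because $h$ is injective. ∎

*Proof of Theorem 2.* Define

$$d(s,s')=\int|p(x-s)-p(x-s')|\,dx,$$

and define $\hat d$ likewise from $\hat p$. The function $v\mapsto d(0,v)$ is continuous, is positive for $v\neq0$, and tends to $2$ as $|v|\to\infty$. It is therefore bounded away from zero outside each neighborhood of $0$. So $d$ is a complete translation-invariant metric that induces the usual topology, and the same holds for $\hat d$.

By Lusin–Souslin, $s\mapsto f_\#P_s$ and $s\mapsto\hat f_\#\hat P_s$ are isometric embeddings into the finite signed measures on $\mathbb R^N$ with the total variation norm. Their images are complete, hence closed. The relation

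$$f_\#P_s=\hat f_\#\hat P_{h(s)}\tag{5}$$

thus defines an isometry $h$ from a closed subset of $\mathbb R^D$ onto a closed subset of $\mathbb R^{\hat D}$. These two sets are the preimages of the intersection of the two images.

In each experiment, the conditional law of $\bar y_{t+1}$ given $\bar y_t$ equals both $f_\#P_{s_t}$ and $\hat f_\#\hat P_{\hat s_t}$ almost surely. Hence $\hat s_t=h(s_t)$ almost surely. A homeomorphism between closed sets preserves supports and closures, so $h$ is defined on $\mathcal S$ and $h(\mathcal S)=\hat{\mathcal S}$.

Both sets have interior points. Invariance of domain, applied to $h$ and to $h^{-1}$, gives $D=\hat D$. Lemma 9 completes the proof. ∎

### A.3 Step 2b: Identification of the state

We now prove Theorem 3.

**Normalization.** Choose $\delta>0$ with $U:=V+B_{2\delta}\subseteq\mathcal S$, and put $V'=V+B_\delta$. The set $U$ is open and connected, so Theorem 2 gives $h(s)=Ms+c_0$ on $U$, with $M$ invertible.

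Let $\tilde f(x)=\hat f(Mx+c_0)$. Let $q$ be the density of $M^{-1}\hat\varepsilon_t$, and let $Q_s$ have density $q(\cdot-s)$. Then (5) reads $f_\#P_s=\tilde f_\#Q_s$ for $s\in U$. The injective Borel map $\chi=\tilde f^{-1}\circ f$ is therefore defined on a Borel set of full $P_s$-measure, and

$$\chi_\#P_s=Q_s\qquad(s\in U).\tag{6}$$

It suffices to show that $\chi(x)=x+c_1$ almost everywhere, for some $c_1$. In that case $f(x)=\hat f(Mx+c)$ almost everywhere, with $c=c_0+Mc_1$, and (6) gives $q=p(\cdot-c_1)$. It follows that (5) holds with $h(s)=Ms+c_0$ for every $s$. Since $x_t$ has a density for $t\ge2$, we obtain $\hat x_t=Mx_t+c$ almost surely. For continuous emissions, the identity $f(x)=\hat f(Mx+c)$ extends to every $x$, which also covers $t=1$.

**Posteriors of the drive.** Let $W\supseteq V$ be open, and fix a bounded, strictly positive probability density $w$ on $W$. Put

$$\bar p(x)=\int_Wp(x-s)w(s)\,ds,\qquad \Pi_x=\frac{p(x-\cdot)\,w}{\bar p(x)}\in L^1(W),$$

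and define $\bar q$ in the same way as $\bar p$. By Definition 1, $\bar p>0$ everywhere. Translation is continuous in $L^1$, so $\bar p$ and $x\mapsto\Pi_x$ are continuous. The next lemma is the usual invariance of the likelihood under an invertible change of the data.

**Lemma 10.** *Let $\chi$ be an injective Borel map with $\chi_\#P_s=Q_s$ for all $s\in W$. Then $\chi_\#(\bar p\,dx)=\bar q\,dx$. Moreover, for Lebesgue-almost every $x$ there is $\kappa(x)\in(0,\infty)$ with*

$$p(x-s)=\kappa(x)\,q(\chi(x)-s)\quad\text{for almost every }s\in W.\tag{7}$$

*Proof.* Draw $s$ from $w$, and then $x$ from $P_s$. The pair $(s,x)$ has density $w(s)p(x-s)$. With $y=\chi(x)$, the pair $(s,y)$ has density $w(s)q(y-s)$. This gives the first claim.

Since $\chi$ has a Borel inverse, conditioning on $x$ is the same as conditioning on $y$. The two Bayes formulas for $s$ therefore agree almost surely, which is (7) with $\kappa(x)=\bar p(x)/\bar q(\chi(x))$. Finally, the law of $x$ is equivalent to Lebesgue measure because $\bar p>0$. ∎

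*Proof of Theorem 3 under (N1).* Apply Lemma 10 with $W=U$. Let $X$ be a Borel set of full Lebesgue measure on which $\chi$ is defined and (7) holds. Fix $v\in B_\delta$. Since $V-v\subseteq U$, every $x\in X$ satisfies

$$p(x+v-s)=\kappa(x)\,q(\chi(x)+v-s)\quad\text{for almost every }s\in V.\tag{8}$$

The left side has positive integral over $V$, so $\bar q(\chi(x)+v)>0$.

The Borel set $\chi(X)$ has full $\bar q\,dx$-measure, so $Z=\{\bar q>0\}\setminus\chi(X)$ is Lebesgue-null. As $\chi_\#(\bar p\,dx)$ is absolutely continuous, $\chi(x)\notin Z-v$ for almost every $x$. Hence, for almost every $x\in X$, there is $x'\in X$ with $\chi(x')=\chi(x)+v$.

Comparing (7) at $x'$ with (8) shows that $p(x'-\cdot)$ and $p(x+v-\cdot)$ are proportional on $V$. By (N1), $x'=x+v$. Thus, for each $v\in B_\delta$, we have $\chi(x+v)=\chi(x)+v$ for almost every $x$.

Every bounded Borel function of $\chi(x)-x$ therefore has zero distributional gradient. So $\chi(x)-x$ is constant almost everywhere. ∎

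*Proof of Theorem 3 under (N2).* Now $\chi$ is a homeomorphism of $\mathbb R^D$. For $v\in B_\delta$, define

$$\varphi_v(x)=\chi^{-1}(\chi(x)+v)-v .$$

Each $\varphi_v$ is a homeomorphism, the map $(v,x)\mapsto\varphi_v(x)$ is continuous, and $\varphi_0$ is the identity. We show that every $\varphi_v$ is the identity.

**The maps $\varphi_v$ preserve posteriors.** Let $s\in V'$, so that $s$ and $s+v$ lie in $U$. By (6), the four maps composing $\varphi_v$ send $P_s$ successively to $Q_s$, $Q_{s+v}$, $P_{s+v}$, and $P_s$.

Apply Lemma 10 to $\varphi_v$, with $W=V'$ and $q=p$. It shows that $\varphi_v$ preserves $\bar p\,dx$ and that $\Pi_{\varphi_v(x)}=\Pi_x$ for almost every $x$. By continuity this holds for every $x$. So $\varphi_v$ maps each level set of $\Pi$ into itself. If $x$ and $x+r$ lie in the same level set, then for some $\kappa>0$,

$$p(z+r)=\kappa\,p(z)\quad\text{for almost every }z\in x-V'.\tag{9}$$

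**Small shifts give exponential directions.** Let $\Omega$ be open with $\int_\Omega p>0$. Suppose that $p(\cdot+r_n)=\kappa_np$ almost everywhere on $\Omega$, where $0\neq r_n\to0$ and $r_n/|r_n|\to e$. Then, as distributions on $\Omega$,

$$\frac{\kappa_n-1}{|r_n|}\,p=\frac{p(\cdot+r_n)-p}{|r_n|}\longrightarrow\partial_ep .\tag{10}$$

Testing against one function whose integral against $p$ is nonzero shows that the scalars on the left converge. Hence $e\in E(\Omega)$.

**Near each of its points, a level set lies on a line.** Let $F$ be a level set of $\Pi$, and let $x$ be a non-isolated point of $F$. By (9) and (10), there are a unit vector $e$ and a constant $\lambda$ with $\partial_ep=\lambda p$ on $x-V'$. We claim that $F$ is contained in $x+\mathbb Re$ near $x$.

Otherwise there are points $x+r_n\in F$ with $r_n\to0$ and $r_n=t_ne+r_n'$, where $r_n'\ne0$ is orthogonal to $e$. If $|r_n|<\delta$ and $z\in x-V$, the segment from $z+r_n'$ to $z+r_n$ lies in $x-V'$. So the map $t\mapsto\exp(-\lambda t)\,p(\cdot+r_n'+te)$, with values in distributions on $x-V$, has zero derivative between $0$ and $t_n$. Together with (9), this gives

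$$p(z+r_n')=\exp(-\lambda t_n)\,p(z+r_n)=\exp(-\lambda t_n)\,\kappa_n\,p(z)$$

for almost every $z\in x-V$. Applying (10) to a subsequence of the $r_n'$ yields a unit vector $e'\in E(x-V)$ orthogonal to $e$. Since also $e\in E(x-V)$, the density is flat on $x-V$. This contradicts (N2) and proves the claim.

Now let $C$ be a path component of $F$ with more than one point. No point of $C$ is isolated in $C$. So each $x\in C$ determines a unique line that contains $F$ near $x$. This line is a locally constant function of $x\in C$, and hence is constant. Thus $C$ is an interval of a line.

**Recurrence.** Suppose that $\varphi_v(x)\ne x$, and let $C$ be the path component of $x$ in its level set. For each $x'\in C$, the path $\theta\mapsto\varphi_{\theta v}(x')$, $0\le\theta\le1$, starts at $x'$ and stays in the level set. So every $\varphi_{\theta v}$ maps $C$ into $C$. In particular $C$ has more than one point, and is an interval of a line.

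For distinct $x',x''\in C$, the difference $\varphi_{\theta v}(x'')-\varphi_{\theta v}(x')$ is parallel to that line, is continuous in $\theta$, and never vanishes. Hence $\varphi_v$ is strictly increasing on $C$. The forward orbit of $x$ is therefore monotone, and

$$|\varphi_v^n(x)-x|\ge|\varphi_v(x)-x|>0\qquad\text{for all }n\ge1 .$$

By Poincaré recurrence, such points $x$ form a null set for $\bar p\,dx$. They also form an open set, and $\bar p>0$, so there are none.

We have shown that $\chi(x+v)=\chi(x)+v$ for all $x$ and all $v\in B_\delta$. Hence $\chi$ is a translation. ∎

### A.4 Sharpness

*Proof of Theorem 4.* On the set $x_0-(\mathcal S+B_\delta)$, there are two independent directions along which $p$ is exponential. Taking linear combinations gives orthonormal vectors $e,e'$ and a constant $\lambda$ with $\partial_ep=\lambda p$ and $\partial_{e'}p=0$ on that set.

Use orthonormal coordinates $\xi$ centered at $x_0$ whose first two axes are $e$ and $e'$. For each $s\in\mathcal S$, the density of $P_s$ on $x_0+B_\delta$ has the form $\exp(\lambda\xi_1)\,q_s(\xi_3,\dots,\xi_D)$. Change coordinates to

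$$\zeta=\Big(\int_0^{\xi_1}\exp(\lambda t)\,dt,\ \xi_2,\dots,\xi_D\Big).$$

There is $\rho>0$, independent of $s$, such that on $\{|\zeta|\le\rho\}$ the density of $P_s$ with respect to $d\zeta$ depends only on $\zeta_3,\dots,\zeta_D$.

Let $\vartheta$ be a smooth function equal to $\pi/4$ near $0$ and to $0$ on $[\rho^2/2,\infty)$. On $\{|\zeta|\le\rho\}$, let $\psi$ rotate $(\zeta_1,\zeta_2)$ through the angle $\vartheta(|\zeta|^2)$. Elsewhere let $\psi$ be the identity. This is a $C^\infty$ diffeomorphism that preserves $d\zeta$ and fixes $\zeta_3,\dots,\zeta_D$. Hence $\psi_\#P_s=P_s$ for every $s\in\mathcal S$.

Put $\hat x_t=\psi(x_t)$. With $\hat g=g\circ\psi^{-1}$, the drive is unchanged. Given the past, $\hat x_{t+1}$ has law $\psi_\#P_{s_t}=P_{s_t}$, so $\hat x$ follows (2) with noise density $p$. Also $\hat f(\hat x_t)=f(x_t)$, so the two models are equivalent.

Finally, $\psi$ is the identity outside a compact set but not everywhere. Flatness requires $D\ge2$, and in such dimensions no affine or permuted coordinate-wise map has this property. ∎

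*Proof of Corollary 5.* Suppose $p$ is flat on no open set. By (A2) and full support, a small ball in the interior of $\mathcal S$ is a window. It satisfies (N2), so Theorem 3 applies.

Conversely, suppose $p$ is flat on some open set, and hence on a ball $x_0+B_R$. Take a smooth embedding $f$, with $a\equiv1$, $b\equiv0$, and $g(x)=r\tanh(x)$, where $0<r\sqrt D<R/2$. Let $x_1$ have full support. Then $\mathcal S=[-r,r]^D$, and Theorem 4 applies with $\delta=R/2$. Both models have all the stated properties. ∎

### A.5 Step 3: Refinement under changes of gain

*Proof of Theorem 6.* Fix $u\in\mathcal U$ and a transition as in (B2). Given $x_t$, the state $\hat x_{t+1}$ has the law of $Ms_t+c+M\varepsilon_t$, and also the law of $\hat s_t+\hat\varepsilon_t$. Since a probability law has no nonzero period, $Ms_t-\hat s_t$ is almost surely constant.

Write $H(x)=\hat g(Mx+c)$. By continuity and full support, for all $x,x'$ and each row $i$,

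$$\sum_jM_{ij}\,a_j(u)\big(g_j(x)-g_j(x')\big)=\hat a_i(u)\big(H_i(x)-H_i(x')\big).\tag{11}$$

By (B1), the $j$th coordinate vector is a linear combination of differences $g(x)-g(x')$. Taking the same combination of the identities (11) gives

$$M_{ij}\,a_j(u)=L_{ij}\,\hat a_i(u)\qquad(u\in\mathcal U),$$

where $L_{ij}$ does not depend on $u$. If $M_{ij}\ne0$, the nonzero profile $a_j$ is therefore a multiple of $\hat a_i$. So each row of $M$ is supported in a single block. Since $M$ is invertible, each block supports exactly as many rows as it has coordinates. This proves the first claim.

For the converse, rescale each $a_j$ and $g_j$ by reciprocal constants so that profiles are equal within blocks. This leaves (2) unchanged. Every block-diagonal $M$ now commutes with each $\operatorname{diag}a(u)$. With $\psi(x)=Mx+c$, an equivalent model is given by

$$\hat f=f\circ\psi^{-1},\quad \hat g=Mg\circ\psi^{-1},\quad \hat a=a,\quad \hat b=Mb+c,\quad \hat\varepsilon_t=M\varepsilon_t,\quad\hat x_1=\psi(x_1).\qquad∎$$

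Corollary 7 follows, because every invertible block-diagonal matrix is a scaled permutation matrix exactly when all blocks are singletons.

**Remark 1 (Input-dependent noise).** If the emissions are continuous, the noise law may depend on the input in both models. Compute the drive sets from the transitions under one input, such as the control input, and impose the conditions of Theorem 3 on those transitions only. Appendices A.2 and A.3 then give $f(x)=\hat f(Mx+c)$ for every $x$, so $\hat x_t=Mx_t+c$ in every experiment. The proof of Theorem 6 treats each input separately and uses no density, so it applies unchanged.

### A.6 Noise families

*Proof of Proposition 8.* If (N1) fails, then $p(\cdot+r)=\kappa p$ almost everywhere on some set $x-V$, with $r\ne0$ and $\kappa>0$.

(1) If $V=\mathbb R^D$, integration gives $\kappa=1$. Then $r$ is a period of $p$, which is impossible.

(2) If $p$ is analytic, the identity extends to all of $\mathbb R^D$, and the argument of (1) applies. If $\log p$ is finite and strictly concave, then $\log p(z+r)-\log p(z)$ is continuous and strictly decreasing in the direction $r$. It cannot be constant almost everywhere on an open set.

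(3) If two factors are exponential on intervals, then $p$ is flat on a box with those intervals as two of its sides.

Conversely, if $p$ is flat on an open set, it is flat on an open box $\prod_jI_j$. Suppose that $\partial_vp=\lambda p$ on this box and $v_j\neq0$. Test the equation against $\phi(z_j)\prod_{i\ne j}\phi_i(z_i)$, where the $\phi_i$ are fixed nonnegative, nonzero test functions on the $I_i$. Each $\int p_i\phi_i$ is positive by full support. We obtain $p_j'=\lambda'p_j$ on $I_j$ for a constant $\lambda'$, so $p_j$ is exponential on $I_j$.

Hence $E(\prod_jI_j)$ lies in the span of the coordinate vectors whose factors are exponential on their intervals. Flatness requires at least two such factors. ∎
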